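# A First-Crossing Proof of Existence, Convergence and Optimality in Monotonic Generalized Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed power control lets wireless links meet their quality-of-service (QoS) targets without a coordinator. Wang and Leshem model this task by monotonic generalized Nash games. Each link chooses a power in a compact interval, its cost grows with that power, and its continuous QoS function falls as the other powers grow. Their main result covers existence, convergence and social optimality, with a separate argument for each. We derive all three from one short lemma about the first time that best response crosses a given profile. In a feasible game, asynchronous best response from the minimum powers converges to an equilibrium that minimizes every nondecreasing social cost. With a stopping threshold, it terminates within an explicit number of iterations. It then either certifies infeasibility, or returns a profile at which no link has a profitable admissible deviation and every target is met to within $\varepsilon$. The original update rule, which aims $\varepsilon$ above the targets, is a special case. We show that its equilibrium and infeasibility guarantees hold for the raised targets and can fail for the original ones.

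## I. Introduction

In dense wireless networks such as mmWave backhaul, many links share one band. Collecting every cross-channel gain at a controller is expensive, so each link should set its power from local measurements. The powers that satisfy one link depend on those of the others, which makes the interaction a generalized Nash game. Realistic cost and Quality of Service (QoS) functions are non-convex, so the usual existence theorems for a Generalized Nash Equilibrium (GNE) need not apply.

Wang and Leshem [1] replace convexity by monotonicity. Their main result [1, Theorems 1 and 2, Corollary 1] makes three assertions. A feasible monotonic game has a GNE. Best response from the minimum powers finds an $\varepsilon$-GNE or detects infeasibility in a bounded number of iterations. Finally, the equilibrium it reaches is socially optimal when each cost depends only on the link's own power.

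We obtain all three from one observation. Fix any profile $\mathbf z$, and consider the first player whose power rises above its level in $\mathbf z$. That player rejected this level while facing no more interference than at $\mathbf z$, so it is unsatisfied at $\mathbf z$. Taking $\mathbf z$ feasible gives boundedness, optimality and the infeasibility certificate. Taking $\mathbf z$ to be a unilateral deviation gives the Nash inequalities.

### A. Related Works and Contribution

The proof in [1] uses a descending sequence and a contradiction at its limit for existence, an ascending sequence for termination, and an exchange argument for optimality. The last of these has a gap (Remark 2).

The underlying order structure is classical. Cottle and Veinott [2] and Tamir [3] showed that constraint systems of this type have a least solution. Monotone iteration appears in the work of Topkis [4], in power control [5], [6], in satisfaction games [7] and in Aloha games [8]. The standard fixed-point route, followed for example in [8], truncates the best-response map so that it is defined everywhere. One then checks that the map preserves order and increasing limits, applies a fixed-point theorem, and discards the spurious fixed points created by truncation. Asynchronous schedules need a further comparison. Our proof has none of these steps.

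The closest argument we know is Garg's analysis of lattice-linear predicates [9, Theorem 1]. It maintains the invariant that every feasible vector dominates the current state, and it counts steps whose size is assumed to be bounded below. It does not concern equilibria. Its invariant also does not yield the Nash inequalities at an infeasible state, which is where best response typically stops, so a second argument would be needed. Our lemma sharpens the invariant by identifying *which* constraint fails, and this makes the second argument unnecessary. Its proof adapts the first-rejection argument of Gale and Shapley [10]. The step count and the use of uniform continuity in Theorem 2 are taken from [1].

For existence alone there is already a very short proof, in the spirit of [11], [12]: minimize total power over the compact feasible set, and note that a profitable deviation would remain feasible and lower the total. We do not shorten that argument, but it says nothing about the algorithm. Our simplification concerns the complete result.

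The contributions are the following.

1. We prove existence, finite-time convergence and optimality from one sequence and one lemma, for any schedule in which each player revises at least once per iteration. The only outside facts used are elementary properties of monotone sequences and of continuous functions on a compact box.
2. The Nash inequalities hold with error zero at every iterate. Neither continuity of the costs nor monotonicity of a QoS function in the link's own power is needed.
3. We correct two details of [1, Theorem 2]. The rule analyzed there adds a margin $\varepsilon$ to each target, and with that margin the printed conclusion is false (Appendix). We prove the printed conclusion for the rule without the margin, and the corrected conclusion for the rule with it. The printed iteration bound also has an extra Lipschitz factor (Remark 1).

Section II defines the game. Section III contains the proof and an application to receive beamforming. Section IV concludes.

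## II. Network Model and Problem Formulation

### A. Network Model

The links are indexed by $\mathcal N=\{1,\dots,N\}$. A *profile* is a power vector $\mathbf p=(P_n,P_{-n})$ in the box
$$\mathcal B=\prod_{n\in\mathcal N}[\underline P_n,\overline P_n].$$
We put $D=\sum_n(\overline P_n-\underline P_n)$. Vectors are compared coordinatewise, and the coordinates of $\mathbf y,\mathbf z$ are written $Y_n,Z_n$. Link $n$ has a utility $u_n=-c_n:\mathcal B\to\mathbb R$, a QoS function $q_n:\mathcal B\to\mathbb R$ and a target $\overline q_n$. A typical QoS function is the Signal-to-Interference-plus-Noise Ratio (SINR).

### B. Problem Formulation

In the game $\mathcal G$, player $n$ maximizes $u_n(\cdot,P_{-n})$ over its *admissible* powers
$$\mathcal P_n(P_{-n})=\{x\in[\underline P_n,\overline P_n]:\ q_n(x,P_{-n})\ge\overline q_n\}.\tag{1}$$
The next two definitions follow [1].

**Definition 1.** A profile $\mathbf p$ is *feasible* if $q_n(\mathbf p)\ge\overline q_n$ for all $n$. For $\varepsilon\ge0$, a profile $\mathbf p$ is an *$\varepsilon$-GNE* if
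$$u_n(x,P_{-n})\le u_n(\mathbf p)+\varepsilon\qquad\text{for all }n\text{ and all }x\in\mathcal P_n(P_{-n}).\tag{2}$$
A *GNE* is a feasible $0$-GNE.

Condition (2) does not itself require feasibility, so we state the QoS guarantee of each output separately.

**Definition 2.** The game is *monotonic* if, for every $n$:

- (a) $u_n$ is continuous and nonincreasing in $P_n$;
- (b) $q_n$ is continuous, nondecreasing in $P_n$, and nonincreasing in each $P_i$ with $i\ne n$.

We write $\mathcal G^{\varepsilon}$ for the game with targets $\overline q_n+\varepsilon$. It is monotonic whenever $\mathcal G$ is.

## III. A First-Crossing Approach to the Formulated Problem

### A. Distributed Search of Generalized Nash Equilibria

> **Algorithm 1** (asynchronous best response with threshold $\delta>0$).
>
> *Start* at $\mathbf p(0)=(\underline P_1,\dots,\underline P_N)$.
>
> *Step.* At the current profile $\mathbf y$, any set of players revise simultaneously by
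> $$P_n\leftarrow\min\{x\in\mathcal P_n(Y_{-n}):\ x\ge Y_n\},\qquad \min\emptyset=+\infty.\tag{3}$$
> If some power becomes $+\infty$, halt and report infeasibility.
>
> *Iteration.* Iteration $t$ is a finite block of steps in which every player revises at least once. Its result is $\mathbf p(t)$.
>
> *Stopping test.* If $\|\mathbf p(t)-\mathbf p(t-1)\|_\infty\le\delta$, return $\mathbf p(t)$.

The set in (3) is compact, so the rule is well defined. The rule analyzed in [1] is (3) applied to $\mathcal G^\varepsilon$.

Powers never decrease. Hence $P_n(t)$ was chosen as an admissible reply to powers at least $P_{-n}(t-1)$. In a monotonic game, every iteration that does not report infeasibility therefore satisfies
$$q_n\big(P_n(t),P_{-n}(t-1)\big)\ge\overline q_n\qquad\text{for all }n.\tag{4}$$

### B. Analysis of Generalized Nash Equilibria

**Lemma 1 (First crossing).** *Let $\mathcal G$ be monotonic. Let $\mathbf p$ be a state of Algorithm 1, possibly with an infinite entry, or the limit of an infinite run without the stopping test. If $\mathbf z\in\mathcal B$ and $\mathbf p\not\le\mathbf z$, then some player $n$ has*
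$$Z_n<P_n\quad\text{and}\quad q_n(\mathbf z)<\overline q_n.\tag{5}$$
*In particular:*

- *(i) $\mathbf p\le\mathbf z$ for every feasible $\mathbf z$;*
- *(ii) if $\mathbf p$ is finite, it is a $0$-GNE.*

*Proof.* Since $\mathbf p(0)\le\mathbf z$ and $\mathbf p\not\le\mathbf z$, there is a first step that takes some player $n$ above $Z_n$. Powers never decrease, so $Z_n<P_n$. Let $\mathbf y\le\mathbf z$ be the profile just before this step. Rule (3) passed over the level $Z_n\ge Y_n$, so
$$q_n(\mathbf z)\le q_n(Z_n,Y_{-n})<\overline q_n.$$
This proves (5), and hence (i).

For (ii), fix $n$, let $\underline P_n\le x<P_n$, and take $\mathbf z=(x,P_{-n})$. Only player $n$ can satisfy (5), so $x$ is not admissible. Thus every admissible $x$ is at least $P_n$, which gives $u_n(x,P_{-n})\le u_n(\mathbf p)$. ∎

The proof of (ii) also shows that the restriction $x\ge Y_n$ in (3) excludes no admissible power. Each finite revision is thus a true best response.

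**Theorem 1 (Existence).** *If a monotonic game has a feasible profile, then it has a least feasible profile $\mathbf p^*$, and $\mathbf p^*$ is a GNE. Every run of Algorithm 1 without the stopping test converges to $\mathbf p^*$.*

*Proof.* By Lemma 1(i), the run stays below any feasible profile. It therefore never halts, and it increases to a limit $\mathbf p^*\in\mathcal B$. Letting $t\to\infty$ in (4) shows that $\mathbf p^*$ is feasible. By Lemma 1, it is the least feasible profile and a GNE. ∎

**Theorem 2 (Convergence).** *Let $\mathcal G$ be monotonic and $\varepsilon>0$. There is a $\delta>0$ for which Algorithm 1 terminates, with at most $D/\delta$ iterations before the final one, in one of two ways:*

- *it reports infeasibility, and $\mathcal G$ has no feasible profile; or*
- *it returns a $0$-GNE $\mathbf p$, in particular an $\varepsilon$-GNE, with $q_n(\mathbf p)\ge\overline q_n-\varepsilon$ for all $n$.*

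*If every $q_n$ is $L$-Lipschitz for $\|\cdot\|_\infty$, one may take $\delta=\varepsilon/L$.*

*Proof.* By uniform continuity on $\mathcal B$, choose $\delta$ such that
$$\|\mathbf y-\mathbf z\|_\infty\le\delta\ \Longrightarrow\ |q_n(\mathbf y)-q_n(\mathbf z)|\le\varepsilon\quad\text{for all }n.\tag{6}$$
In the Lipschitz case $\delta=\varepsilon/L$ works. Each non-final iteration stays in $\mathcal B$ and raises $\sum_nP_n$ by more than $\delta$, so there are at most $D/\delta$ of them.

If the final state has an infinite entry, Lemma 1(i) rules out every feasible profile. Otherwise it is a $0$-GNE by Lemma 1(ii), and the stopping test with (4) and (6) gives $q_n(\mathbf p)\ge\overline q_n-\varepsilon$. ∎

Applying Theorem 2 to $\mathcal G^\varepsilon$ covers the rule with the margin of [1]. Within the same bound, that rule either certifies that $\mathcal G^\varepsilon$ is infeasible, or returns a $0$-GNE of $\mathcal G^\varepsilon$ that is exactly feasible for $\mathcal G$.

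**Corollary 1 (Social optimality).** *Let $\mathcal G$ be monotonic and feasible, and let $C=\sum_nc_n$ be nondecreasing in every coordinate, as it is when each $c_n$ depends only on $P_n$. Then $\mathbf p^*$ minimizes $C$ over the feasible profiles. Every state of Algorithm 1 costs at most $C(\mathbf p^*)$, and any GNE that the algorithm reaches equals $\mathbf p^*$.*

*Proof.* Every state $\mathbf p$ and every feasible $\mathbf z$ satisfy $\mathbf p\le\mathbf p^*\le\mathbf z$. If $\mathbf p$ is itself feasible, take $\mathbf z=\mathbf p$. ∎

This completes the proof of the main result.

**Remark 1.** Let $\Delta=\max_n(\overline P_n-\underline P_n)$. Then $D/\delta\le N\Delta/\delta$, which is the count derived in the proof in [1] and equals $NL\Delta/\varepsilon$ in the Lipschitz case. The statement in [1] prints $NL\Delta/\delta$, which is no smaller when $L\ge1$. The extra factor cannot be kept for all $L<1$. Multiplying $q_n,\overline q_n,c_n,\varepsilon$ and $L$ by a small constant changes neither $\delta$ nor the run, yet makes the printed bound arbitrarily small.

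**Remark 2.** The proof of [1, Corollary 1] never uses the initial point, so it would show that every GNE is optimal. This is false. On $[0,1]^2$, take $c_n=P_n$, $q_n=P_n-P_{3-n}$ and $\overline q_n=0$. Every diagonal point is a GNE, but only the origin is optimal. Lemma 1 supplies the missing dependence on the initial point.

### C. Joint Power Allocation and Receive Beamforming

The minimality of $\mathbf p^*$ also gives convergence of the two-stage scheme of [1, Theorem 3] when it starts from feasible filters and uses exact power stages. Alternating power and filter updates goes back at least to [13].

Fix the transmit beamformers, and let $\mathbf h_{i,n}$ be the effective channel vector from transmitter $i$ to receiver $n$. Assume $\mathbf h_{n,n}\neq\mathbf 0$, $\underline P_n>0$ and noise variance $\sigma_n^2>0$. With a receive filter $\mathbf v\ne\mathbf 0$, the SINR of link $n$ is
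$$\gamma_n(\mathbf p,\mathbf v)=\frac{P_n|\mathbf v^{\mathrm H}\mathbf h_{n,n}|^2}{\mathbf v^{\mathrm H}\mathbf R_n\mathbf v},\qquad \mathbf R_n=\sigma_n^2\mathbf I+\sum_{i\ne n}P_i\mathbf h_{i,n}\mathbf h_{i,n}^{\mathrm H}.$$
For fixed filters, $q_n=\gamma_n$ satisfies Definition 2(b). The Minimum Mean Squared Error (MMSE) filter is
$$\mathbf v_n(\mathbf p)=\frac{\sqrt{P_n}\,\mathbf R_n^{-1}\mathbf h_{n,n}}{1+P_n\mathbf h_{n,n}^{\mathrm H}\mathbf R_n^{-1}\mathbf h_{n,n}}.\tag{7}$$

**Theorem 3.** *In this setting, suppose that the SINR targets are feasible for the initial filters. Alternately run Algorithm 1 to its limit and let any set of links update their filters by (7). Then the powers and the filters converge.*

*Proof.* By the Cauchy–Schwarz inequality for the inner product defined by $\mathbf R_n$, the filter (7) maximizes $\gamma_n(\mathbf p,\cdot)$. The current powers therefore remain feasible after a filter update, and by Theorem 1 the next power stage gives a profile that is no larger. Being bounded below, these profiles converge. A filter updated infinitely often converges by continuity of (7), and any other filter is eventually constant. ∎

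## IV. Conclusion

In a monotonic game, the first player to rise above a given profile is unsatisfied at that profile. This fact makes best response from the minimum powers stay below every feasible profile and satisfy the Nash inequalities throughout. Passing to the limit gives existence, and optimality for nondecreasing social costs. Counting the increase in total power gives finite termination with QoS error at most $\varepsilon$.

## Appendix: The QoS Margin and Exact Feasibility

Nothing in Section III depends on this appendix.

### A. Why a Tolerance Is Needed

Take one player on $[0,1]$ with $c(P)=P$ and $q(P)=P/4$, so that $L=1$ is a valid Lipschitz constant.

- With $\overline q=0$ and margin $\varepsilon=1/8$, the algorithm returns $P=1/2$. Moving to $0$ is admissible in $\mathcal G$ and gains $1/2>\varepsilon$. The output is not an $\varepsilon$-GNE of $\mathcal G$.
- With $\overline q=1/4$, the power $P=1$ is feasible, but every positive margin produces a report of infeasibility.

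Thus both guarantees for the rule with a margin must refer to $\mathcal G^\varepsilon$.

Next take two players on $[0,1]$ with $c_n=P_n$, $q_n=2P_n-P_{3-n}$ and $\overline q_n=1$. The only feasible profile is $(1,1)$. Without a margin, the reply to a power $y<1$ is $(1+y)/2<1$, so no state is feasible. Now add the player with $\overline q=1/4$ as an independent third link. The resulting game is feasible, yet no margin and no threshold lead to a feasible output. A tolerance must therefore appear either in the QoS guarantee or in the infeasibility certificate.

### B. An Exactly Feasible $\varepsilon$-GNE of the Original Game

Theorem 2 places the tolerance in the QoS guarantee. A final phase of downward moves places it in the certificate instead, with the Nash inequalities still referring to $\mathcal G$.

**Proposition 1.** *Let $\mathcal G$ be monotonic and $\varepsilon>0$. Choose $\delta$ so that (6) holds for every $q_n$ and every $u_n$; if these are $L$-Lipschitz, $\delta=\varepsilon/L$ works. Run Algorithm 1 on $\mathcal G^\varepsilon$. Unless it certifies that $\mathcal G^\varepsilon$ is infeasible, let players move one at a time, as long as some move is admissible in $\mathcal G$ and gains more than $\varepsilon$. After at most $D/\delta$ such moves, the profile is a feasible $\varepsilon$-GNE of $\mathcal G$.*

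*Proof.* By Theorem 2, the moves start from a profile feasible for $\mathcal G$. A move gaining more than $\varepsilon$ lowers the mover's power by more than $\delta$. It keeps the mover's constraint satisfied and cannot harm the others, so it preserves feasibility. Total power can fall by at most $D$, and when no such move remains, (2) holds. ∎
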